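# Calibration and Pseudo-likelihood in Ising Mixture Models: Polynomial-Time Learning at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

An Ising mixture describes binary data drawn from $K$ unobserved groups, each with its own network of pairwise interactions. Polynomial-time learning algorithms are known when $K=1$ and, for fixed $K$, when there are no interactions. To our knowledge, the common generalization of these two cases has remained open, even for $K=2$. We settle it for models of bounded width.

We show that any mixture of $K$ Ising models of width at most $\lambda$ on $n$ sites can be learned properly, to total variation error $\varepsilon$, in time $(n/\varepsilon)^{O_{K,\lambda}(1)}$. The interaction graphs are unknown and may be dense. We assume no separation, no lower bound on the weights and no decay of correlations.

The main step is a structural theorem on calibration. We partition the values of the spins outside a small block so that, within each cell, the block is nearly uncorrelated with all polynomials of one fixed degree. We prove that the law of the block within a cell then reveals the parameters of the component that generated the observation. The degree required depends on neither the dimension nor the accuracy.

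*Keywords:* Finite mixture models, Ising models, graphical models, multicalibration, pseudo-likelihood, proper learning.

## 1 Introduction

### 1.1 The Ising mixture model

An Ising model on a finite set $V$ of sites is a distribution on $\{0,1\}^V$ of the form
$$
P_f(x)=\frac{e^{f(x)}}{\sum_{x'}e^{f(x')}},\qquad f(x)=\sum_i f[i]\,x_i+\sum_{i<j}f[ij]\,x_ix_j .
$$
We call the $f[i]$ *fields* and the $f[ij]$ *couplings*. Let $\partial_if(x)$ be the change in $f$ when $x_i$ goes from $0$ to $1$. The *width* of $f$ is $\max_{i,x}|\partial_if(x)|$, which is twice the usual $\ell_1$-width in the $\pm1$ parametrization. We write $\mathcal Q_\lambda(V)$ for the polytope of quadratics of width at most $\lambda$. The *Ising mixture model* on $V=[n]$ is
$$
P=\sum_{a=1}^K\alpha_aP_{f_a},\qquad \alpha_a\ge0,\quad \sum_a\alpha_a=1. \tag{1}
$$
Given independent draws from $P$, we seek a mixture of the same form that is close to $P$ in total variation.

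The case $K=1$ is well understood. Bresler (2015) gave an efficient algorithm for bounded-degree graphs at every temperature, Vuffray et al. (2016) gave a convex one, and Klivans and Meka (2017) treated all models of bounded width. Much less is known for $K>1$, although the model arises naturally in two settings.

**Heterogeneous networks.** In a population with hidden subtypes, the dependence graph may vary with the subtype. Anandkumar et al. (2012) recover tree approximations of the components. They require sparse vertex separators, rank conditions, and a variable that is isolated in every component. Mixtures of exponential families have also been studied recently by Sood and Shah (2026).

**Latent class models with local dependence.** When all couplings vanish, (1) is a mixture of product distributions. Feldman et al. (2008) learn these in polynomial time for fixed $K$, with no further assumptions, and Chen and Moitra (2019) improve the exponent. Both methods rest on the low rank of moment matrices, which is lost once couplings are present.

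### 1.2 Organization of the paper and main contributions

#### 1.2.1 Calibration in Ising mixtures (Section 2)

In a single Ising model, each spin follows a logistic regression on the others. In a mixture, the conditional law of a block of spins is a mixture of small Ising models, whose fields and weights are unknown functions of the remaining spins. Fitting this law is not a convex problem.

We instead compute a multicalibrated predictor of the block, in the sense of Hébert-Johnson et al. (2018), against monomials of constant degree. Theorem 1, our main technical result, shows that the predicted value determines the active component. Theorem 2 uses this to build a list of polynomial size that contains an accurate copy of every component of inverse-polynomial weight.

For one component, Theorem 1 reduces to the monotonicity argument of Kalai and Sastry (2009); see Gollakota et al. (2023) for the use of calibration in single-index models. Our elimination of components by difference operators is a discrete relative of a technique of Liu and Moitra (2021). Merging nearly identical components follows Moitra and Valiant (2010). Deriving polynomial bounds from exact identifiability follows Belkin and Sinha (2010).

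#### 1.2.2 Pseudo-likelihood in Ising mixtures (Section 3)

Standard hypothesis selection needs to sample from the candidates or evaluate their probabilities. At low temperature both tasks are intractable in general (Sly and Sun, 2012). We select by a variant of the pseudo-likelihood of Besag (1975). This criterion can be blind to the mixing weights, but Theorem 3 shows that one averaging step restores them.

#### 1.2.3 A synthesis of the two results (Section 4)

Theorem 4 combines the list with the selection rule and gives the polynomial-time proper learner. All proofs are in the appendix.

### 1.3 Assumptions

We use only the following two assumptions.

**Assumption 1** ($K$-mixture). $P$ has the form (1), where $K$ is a known upper bound on the number of components.

**Assumption 2** (Bounded width). Each $f_a$ belongs to $\mathcal Q_\lambda([n])$, for a known $\lambda\ge1$.

Constants may depend on $K$ and $\lambda$. For a quadratic, $\|f\|$ is the largest modulus of a coefficient. We write $x^U=\prod_{i\in U}x_i$, and $x\oplus U$ for $x$ with the spins in $U$ flipped. A *pinning* $\xi$ fixes some spins, and $f^\xi$ is the resulting quadratic in the others, with its constant term dropped. Pinning does not increase the width.

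## 2 Calibration in Ising mixtures

### 2.1 The calibration updates

Fix a block $B\subset[n]$ of constant size, a constant degree $d$, and an accuracy $\eta$ with $1/\eta$ an integer. Write a draw from $P$ as $(X,Y)$, where $X$ collects the spins in $B$. Let $\mathcal V$ be the grid of mesh $\eta$ in $[0,1]^{\{0,1\}^B}$ and put $\beta=\eta/|\mathcal V|$.

We maintain a vector-valued function $u(y)$, initially zero, and its rounding $\hat p_B(y)\in\mathcal V$. Each round uses fresh data to estimate, within $\beta/2$, all the quantities
$$
\mathbb E\big[1\{\hat p_B(Y)=v\}\,Y^U\,(1\{X=x\}-u_x(Y))\big],\qquad v\in\mathcal V,\ x\in\{0,1\}^B,\ |U|\le d. \tag{2}
$$
If some estimate exceeds $3\beta/2$ in modulus, we add $\pm\beta\,1\{\hat p_B(y)=v\}\,y^U$ to $u_x(y)$, with the sign of that estimate, and clip to $[0,1]$. Otherwise we stop.

**Proposition 1.** With probability at least $1-\eta$, the updates stop in time $\mathrm{poly}(n/\eta)$, and
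$$
\sum_{v\in\mathcal V}\ \max_{x,\,|U|\le d}\big|\mathbb E\big[1\{\hat p_B(Y)=v\}\,Y^U(1\{X=x\}-v_x)\big]\big|\le3\eta .
$$

### 2.2 An analysis of calibrated cells

We call $\{\hat p_B(Y)=v\}$ a *cell*. Let $A$ be the hidden label and let $g_a=f_a^Y$. The couplings of $g_a$ do not depend on $Y$, and its fields are affine in $Y$. The next definition abstracts the situation within one cell.

A *local model* on $B$ is a finitely supported law of $(\mathbf g,A)\in\mathcal Q_\lambda(B)^K\times[K]$ with non-random couplings. Given $(\mathbf g,A)$, the observation $X$ has law $P_{g_A}$. Let $Z=(z_{a,i})$ be the array of fields. The *calibration error* of $p\in[0,1]^{\{0,1\}^B}$ is
$$
\delta=\max_{x,q}\big|\mathbb E\big[q(Z)(1\{X=x\}-p(x))\big]\big|, \tag{3}
$$
where $q$ ranges over the monomials of degree at most $d$.

Split $B$ into disjoint sets $S$ and $I$ with $|I|\le2$, and fix an equivalence relation $\sim$ on $[K]$. A tuple $\mathbf g$ is *admissible* if equivalent labels have equal couplings. An admissible tuple is *$(L,\gamma)$-separated on $S$* if each difference $g_a-g_b$, $a\neq b$, has $L$ coefficients of modulus at least $\gamma$ on disjoint subsets of $S$. These coefficients must be fields when $a\sim b$, and couplings otherwise.

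Let $\operatorname{dist}(p,\mathbf g)$ be the Euclidean distance from $p$ to the convex hull of $P_{g_1},\dots,P_{g_K}$.

**Theorem 1.** There is $L=L(K)$, and for each block size there are constants $d$ and $C$, with the following property. Consider a local model in which $\mathbf g$ is always $(L,\gamma)$-separated on $S$, where $0<\gamma\le1$. For every $\kappa\in(0,1]$, with probability at least $1-\kappa$ over $(\mathbf g,A)$:

(i) $\operatorname{dist}(p,\mathbf g)\le C\delta^{1/C}/(\kappa\gamma)$;

(ii) for every admissible $\hat{\mathbf g}\in\mathcal Q_\lambda(B)^K$ and every pinning $\xi$ of $I$,
$$
\|\hat g_A-g_A\|\le\frac{C}{\kappa\gamma}\Big(\delta+\operatorname{dist}(p,\hat{\mathbf g})+\max_a\|\hat g_a^\xi-g_a^\xi\|\Big)^{1/C}.
$$

The theorem places no condition on the law of $Z$, or on the dependence of $A$ on $Z$. This is why temperature plays no role in our results.

**Remark 1** (The degree). Approximating the exponentials of the fields to inverse-polynomial accuracy takes degree of order $\log n/\log\log n$. Calibration at that degree would take quasi-polynomial time. We construct a test that tolerates a constant *relative* error in the fields (Lemma 1), and then place the interpolation nodes so that constant degree achieves this error (Lemma 2).

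### 2.3 Parameter recovery from calibrated cells

Theorem 1 allows all parameters of a component to be read off at a single observation drawn from it. The set $S$ keeps the labels consistent across blocks.

**Algorithm 1** (parameters $s,d,\eta$).

1. Compute $\hat p_B$ for every block with $|B|\le s+2$, and draw $1/\eta$ fresh observations.
2. Loop over these observations $x$, the sets $S$ with $|S|\le s$, the integers $K'\le K$, the equivalence relations on $[K']$, and the tuples $\mathbf h$ in an $\eta$-net of $\mathcal Q_\lambda(S)^{K'}$.
   - For each $I\subset[n]\setminus S$ with $|I|\le2$, put $B=S\cup I$. Over an $\eta$-net of the admissible tuples on $B$, let $\hat{\mathbf g}_I$ minimize
   $$\operatorname{dist}\big(\hat p_B(x_{[n]\setminus B}),\hat{\mathbf g}\big)+\max_a\|\hat g_a^{x_I}-h_a\|.$$
   - For each $a$, output the quadratic whose couplings, and whose differences $\partial_i$ at $x$, are read from the $a$-th entries of the tuples $\hat{\mathbf g}_I$.

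**Proposition 2.** For each $s$ there are $d$ and $C$ such that the following holds for $\varepsilon,\gamma\in(0,1]$. Suppose $(f_a)$ is admissible on $[n]$ and $(L,\gamma)$-separated on some set of at most $s$ sites. If $\eta\le(\varepsilon\gamma/2n)^C$, then with probability at least $1-\varepsilon$, every $f_a$ with $\alpha_a\ge\varepsilon$ is within $\varepsilon$ of an output of Algorithm 1.

Separation can be removed by pinning a bounded set of sites and merging the components that then nearly coincide.

**Theorem 2.** Under Assumptions 1 and 2, there is an algorithm that takes an integer $m\ge2n$, runs in time $\mathrm{poly}(m)$, and outputs a list of elements of $\mathcal Q_\lambda([n])$. With probability at least $1-1/m$, every $f_a$ with $\alpha_a\ge1/m$ is within $1/m$ of the list.

## 3 Pseudo-likelihood in Ising mixtures

A *candidate* is an unnormalized function
$$
F=\sum_{b\le K'}F_b,\qquad F_b=e^{\hat f_b+c_b},\qquad K'\le K,\quad \hat f_b\in\mathcal Q_\lambda([n]),\quad c_b\in\mathbb R .
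$$
For a constant $C$, its loss is
$$
\mathcal L(F)=\operatorname*{average}_{1\le|U|\le C}\ \mathbb E_{x\sim P}\log\Big(1+\frac{F(x\oplus U)}{F(x)}\Big). \tag{4}
$$
No partition function appears in (4). A small excess loss forces $\rho=P/F$ to be nearly invariant under flips of a few spins. This does not make $\rho$ nearly constant, because the components may occupy distant parts of the cube. It does make the posterior probabilities of $F$ reliable.

**Theorem 3.** Under Assumptions 1 and 2, there is a constant $C$ with the following property. Let $m\ge2n$, and suppose that a candidate satisfies
$$
\mathbb E_{x\sim P}\Big|\frac{\rho(x\oplus U)}{\rho(x)}-1\Big|\le m^{-C}\qquad\text{for all }|U|\le C. \tag{5}
$$
Then the weights $\hat\alpha_b=\mathbb E_P[F_b/F]$ satisfy $\|P-\sum_b\hat\alpha_bP_{\hat f_b}\|_1\le1/m$.

## 4 Synthesis of results

The full procedure has three steps.

1. Compute the list of Theorem 2.
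2. Minimize the empirical version of (4), taking the $\hat f_b$ from the list and the $c_b$ from a grid.
3. Estimate each $\hat\alpha_b$ by a sample average.

**Theorem 4.** For every $K$ and $\lambda$ there are a constant $C$ and an algorithm with the following guarantee. Given $\varepsilon\in(0,1/2)$ and samples from any $P$ satisfying Assumptions 1 and 2, it uses at most $(n/\varepsilon)^C$ samples and arithmetic operations. It returns the parameters of a mixture $\hat P$ of at most $K$ Ising models of width at most $\lambda$. With probability at least $1-\varepsilon$,
$$
\mathrm{TV}(P,\hat P)\le\varepsilon .
$$

**Remark 2** (The exponent). The constant $C$ comes from Ramsey's theorem and compactness, and we give no explicit bound on it. The theorem establishes polynomial learnability, and the algorithm is not meant for practical use. For statistical query algorithms the exponent must grow with $K$, even without couplings (Chen and Moitra, 2019).

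**Remark 3** (Scope). The output is a set of parameters, and it need not be efficiently samplable. Our proof uses that the couplings inside a block do not depend on the spins outside it. It therefore does not cover interactions of order three or more.

---

# Appendix

Appendices A, B and C prove the results of Sections 2, 3 and 4. They use the notation and lemmas of Appendix D, which is independent of them and can be read first.

Several proofs argue by contradiction along a sequence of counterexamples indexed by $\nu$. We pass to subsequences freely. Thus each integer under discussion is either constant (*bounded*) or tends to infinity (*unbounded*), and each bounded real quantity converges.

## A Results for calibration: Section 2

### A.1 Proof of Proposition 1

Suppose all estimates are accurate. An update occurs only when (2) has modulus at least $\beta$ and the estimated sign is correct. It therefore lowers $\sum_x\mathbb E(1\{X=x\}-u_x(Y))^2$ by at least $\beta^2$, so there are at most $\beta^{-2}$ updates. At the end every quantity (2) is at most $2\beta$ in modulus. Summing over $v$ gives $2\eta$, and replacing $u_x$ by $v_x$ costs at most $\eta$. Hoeffding's inequality and a union bound give the sample size. ∎

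### A.2 A rational test that tolerates relative errors

Consider $J$ quadratics $g_a$ on a set $T$ of $M$ sites, with coefficients in $[-\Lambda,\Lambda]$. Each has a sign $s_a\in\{+1,-1,0\}$, and we call $a$ *signed* if $s_a\ne0$. All couplings are fixed, as are the fields of the quadratics of sign $0$. The variables are $\theta_{a,j}=e^{g_a[j]}$ for signed $a$, and they range over a box $\Theta$. The values of $p_a=e^{g_a}$ are monomials in $\theta$. The *gaps*
$$
\mathrm{gap}_{a,b,j,x}=e^{\partial_jg_a(x)}-e^{\partial_jg_b(x)}
$$
are affine in $\theta$. Let $\Theta^\circ$ be the dense subset of $\Theta$ on which no gap with $s_a\ne s_b$ vanishes. For signed $a$, define radii $r_a=(r_{a,j})_{j\in T}$ by
$$
r_{a,j}^{-2}=1+\sum_{b:\,s_b\ne s_a}\ \sum_x\mathrm{gap}_{a,b,j,x}^{-2}. \tag{6}
$$
A *test* is a function $\psi$ on $\{0,1\}^T$. Put $\langle\psi,h\rangle=\sum_x\psi(x)h(x)$ and, for a positive vector $r$,
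$$
\|\psi\|_{a,r}^2=\sum_{U\subset T}\big(r^U\langle\psi,p_ax^U\rangle\big)^2 .
$$

**Lemma 1.** For all $J$ and $D_0$ there are $M$ and $d_0$, and for every $\Lambda$ there is $C$, such that the following holds for all values of the fixed coefficients. There is a test $\psi$, rational in $\theta$ of degree at most $d_0$, with denominator nonzero on $\Theta^\circ$, such that on $\Theta^\circ$:

(a) $\langle\psi,p_ax^U\rangle=0$ whenever $s_a=0$ and $|U|\le D_0$;

(b) $0<\|\psi\|_{a,r_a}\le C\,s_a\langle\psi,p_a\rangle$ for every signed $a$.

*Proof.* If $\psi$ is supported on a subcube with free sites $T_0$, then $\langle\psi,p_ax^U\rangle$ equals either $0$ or $\langle\psi,p_ax^{U\cap T_0}\rangle$. Passing to a subcube, or discarding quadratics, only increases the remaining radii. Hence a test for a pinned subfamily satisfies (a) and (b) for the members of that subfamily in the original problem, with a larger constant.

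If all signs equal $s$, take $\psi=s\,1\{x=0\}$. Otherwise we use induction on $J$. Let $M_0$ sites suffice for all smaller families, put $D=\max(D_0,2M_0)$, and take $M$ large in terms of $J$ and $D$. The construction below has bounded degree, which defines $d_0$. Suppose the best possible $C$ tends to infinity along a sequence of fixed coefficients. We construct tests with bounded $C$ along a subsequence.

**Step 1: a scaling.** Colour each pair of sites $ij$ by the set of pairs $(a,b)$ for which $(g_a-g_b)[ij]$ has a nonzero limit. By Ramsey's theorem and the first paragraph, we may assume that only one colour occurs and that $T$ is still large. If this colour is nonempty, put $T'=T$ and $\sigma_j=1$ for all $j$.

Otherwise $\Delta_{ij}=\max_{a,b}|(g_a-g_b)[ij]|$ tends to zero. Let $\Delta_j=\max_i\Delta_{ij}$. Set $\tau_j=0$ where $\Delta_j=0$. On the other sites, let $\tau$ minimize $\prod_j\tau_j$ subject to
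$$
\tau_j\ge\Delta_j,\qquad \tau_i\tau_j\ge\Delta_{ij}.
$$
Call each site with $\tau_j=\Delta_j$ an *item*. Among the remaining sites take a maximal matching of pairs with $\tau_i\tau_j=\Delta_{ij}$, and call these pairs items too.

The items cover at least half of $T$. If they did not, we could multiply $\tau$ by a factor slightly above $1$ on the covered sites and divide it by that factor elsewhere. This would preserve feasibility and lower the product.

If a pair item $ij$ has $\tau_i\not\to0$, then $\tau_j=O(\Delta_j)$, and we replace the pair by the site $j$. We now have at least $|T|/4$ disjoint items, and $\tau\to0$ on their union $T'$. Put
$$
\sigma_j^2=\tau_j^2+\sum_{a,b,x}\mathrm{gap}_{a,b,j,x}^2\quad(j\in T'),\qquad \sigma_j=1\quad(j\notin T').
$$

In both cases $\sigma$ is bounded, $r_a\le\sigma$, and every $g_a-g_b$ has bounded coefficients in the variables $t_j=\sigma_jx_j$. Multiplication by $e^{g_a-g_b}$ is then a bounded operator on $\mathcal A_\sigma$. So all the norms $\|\cdot\|_{a,\sigma}$ are uniformly equivalent to $\|\cdot\|_*=\|\cdot\|_{1,\sigma}$.

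**Step 2: a well-conditioned split.** For a pinning $\xi$ of $T\setminus T'$ and a set $G\subset[J]$, let
$$
V_G=\sum_{a\in G}e^{g_a^\xi-g_1^\xi}\,\mathcal P_D\subset\mathcal A_{\sigma|T'}.
$$
We claim that there is $C_1$ such that, for all large $\nu$ and all $\theta\in\Theta^\circ$, some $\xi$ and some proper nonempty $G$ satisfy
$$
\|v\|+\|v'\|\le C_1\|v+v'\|\qquad(v\in V_G,\ v'\in V_{G^c}). \tag{7}
$$
If not, choose points $\theta^\nu$ at which the best constant tends to infinity. Let $\bar\sigma$ be the limit of $\sigma$. Let $\bar g_a$ be the limit of $g_a^\xi-g_1^\xi$ in the variables $t$.

We first choose $\xi$ so that some $\bar g_a-\bar g_b$ is as spread as we wish. For a nonempty colour, each difference either has all its couplings nonzero or is linear, and the first case occurs.

For the empty colour, $\bar\sigma_i\,(\bar g_a-\bar g_b)[ij]=0$, because $\Delta_{ij}/\sigma_j\le\tau_i\to0$. Pinning a site therefore leaves the coefficients on the other sites unchanged. Moreover, each item falls under one of two cases.

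- It is a pair with $\sigma_i\sigma_j=O(\Delta_{ij})$. Then some difference has a nonzero limiting coupling on it, for every $\xi$.
- It contains a site $j$ at which some gap is of order $\sigma_j$. The limiting field of the corresponding difference is then an affine function of $\xi$ that is not identically zero. It is nonzero for at least half of all $\xi$.

By averaging, some $\xi$ and some difference have at least $|T|/(8J^2)$ nonzero coefficients on disjoint sets. Fix this $\xi$.

Choose $0=L_0<L_1<\dots<L_{J^2}$ increasing rapidly, in terms of $J$ and $D$ only. For $M$ large, some difference is $L_{J^2}$-spread. By pigeonhole there is $l$ such that each difference is either $L_{l+1}$-spread or not $L_l$-spread. For either colour, a difference of the second kind becomes constant under *every* pinning of some set of at most $L_l$ sites. Let $W$ be the union of these sets.

Call $a$ and $b$ equivalent if $\bar g_a-\bar g_b$ is constant under every pinning of $W$. Since $L_{l+1}\ge|W|$, there are at least two classes, and inequivalent pairs are $L_{l+1}$-spread.

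By the choice of $\theta^\nu$, there are $v_G\in V_G$, one for each class $G$, whose largest norm is $1$ and whose sum tends to $0$. By Lemma 6, the limit of $v_G$ lies in $e^{\bar g_a}\mathcal P_{D'}$ for $a\in G$, where $D'$ depends only on $J$, $D$ and $L_l$. For $L_{l+1}$ large enough, Lemma 5 makes all these limits zero. This contradiction proves (7).

**Step 3: tests for the parts.** For signed $a$, put
$$
\omega_a=\sum_{T_0\subset T',\ |T_0|=M_0}\big((r_a/\sigma)^{T_0}\big)^2 .
$$
Fix $\xi$ and a proper nonempty $G$. For each such $T_0$, pin $T'\setminus T_0$ to zero and let $\psi_{T_0}$ be the inductive test for $G$ on the resulting subcube. For signed $a\in G$, the first paragraph of the proof gives
$$
(r_a/\sigma)^{T_0}\|\psi_{T_0}\|_*\lesssim\|\psi_{T_0}\|_{a,r_a}\lesssim s_a\langle\psi_{T_0},p_a\rangle .
$$
Let $\chi_{G,\xi}=0$ if $G$ has no signed member. Otherwise let
$$
\chi_{G,\xi}=\sum_{T_0}\frac{\sum_{b\in G}s_b\langle\psi_{T_0},p_b\rangle}{\|\psi_{T_0}\|_*^2}\ \psi_{T_0}.
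$$
This test is rational and satisfies (a) on $G$. Also $\|\chi_{G,\xi}\|_*\lesssim1$, and
$$
\omega_a+\|\chi_{G,\xi}\|_{a,r_a}\lesssim s_a\langle\chi_{G,\xi},p_a\rangle\qquad\text{for signed }a\in G. \tag{8}
$$

**Step 4: gluing.** Given $(G,\xi)$, write $\chi^a=\chi_{G,\xi}$ for $a\in G$ and $\chi^a=\chi_{G^c,\xi}$ otherwise. Fix $\epsilon\in(0,1]$. Among the tests satisfying (a), which form a subspace independent of $\theta$, let $\varphi_{G,\xi}$ minimize
$$
\|\varphi\|_*^2+\sum_{a\text{ signed}}\frac{\|\varphi-\chi^a\|_{a,\epsilon r_a}^2}{(\epsilon\omega_a)^2}.
$$
Let $\mathcal E_{G,\xi}$ be the minimum. This is a positive definite quadratic problem with rational coefficients. Hence
$$
\psi=\sum_{G,\xi}\frac{\varphi_{G,\xi}}{1+\mathcal E_{G,\xi}}
$$
is rational of bounded degree, has denominator nonzero on $\Theta^\circ$, and satisfies (a).

Take $(G,\xi)$ as in (7). By (7), there is a test $\varphi$ on the subcube $\xi$, with $\|\varphi\|_*\lesssim1$, that agrees with $\chi^a$ on $p_a\mathcal P_D$ for every $a$. It satisfies (a), and $\langle\varphi-\chi^a,p_ax^U\rangle$ vanishes unless $|U\cap T'|>2M_0$. In that case
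$$
(\epsilon r_a)^U|\langle\varphi-\chi^a,p_ax^U\rangle|\le\epsilon\,(r_a/\sigma)^{U\cap T'}\|\varphi-\chi^a\|_{a,\sigma}\lesssim\epsilon\omega_a .
$$
Thus $\min_{G,\xi}\mathcal E_{G,\xi}$ is bounded, uniformly in $\epsilon$.

For signed $a$, write $\psi=\bar\chi_a+e_a$ with $\bar\chi_a=\sum_{G,\xi}\chi^a/(1+\mathcal E_{G,\xi})$. Every $\chi^a$ satisfies (8), and one of them has weight bounded below. So $\bar\chi_a$ satisfies (8). Each term of $e_a$ has $\|\cdot\|_{a,\epsilon r_a}$-norm at most $\epsilon\omega_a\sqrt{\mathcal E}/(1+\mathcal E)\le\epsilon\omega_a$. For a small constant $\epsilon$ we obtain
$$
|\langle e_a,p_a\rangle|\le\tfrac12s_a\langle\bar\chi_a,p_a\rangle,\qquad \|e_a\|_{a,r_a}\lesssim\epsilon^{-M}\omega_a .
$$
This gives (b) with bounded $C$. ∎

### A.3 Exactly calibrated local models

In this subsection $\delta=0$, and $d$ is a sufficiently large constant. A set is *small* if its size is bounded independently of the local model.

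**Lemma 2.** For each $D_0$ there is $M=M(K,D_0)$ with the following property. Let $T\subset B$ have $M$ sites, and pin $B\setminus T$ to zero. Let $G\subset[K]$ be nonempty, and let $w(Z)\ge0$ be a polynomial of bounded degree. Suppose there are constants $c_{b,i}\in[-\lambda,\lambda]$ such that, on $\{w>0,\ A\notin G\}$, we have $z_{A,i}=c_{A,i}$ for all but at most $D_0$ sites $i\in T$.

Then there is a small set that, on $\{w>0,\ A\in G\}$, always contains some $z_{a,i}$ with $a\in G$ and $i\in T$.

*Proof.* Let $(Z',A',X')$ be an independent copy of $(Z,A,X)$. Apply Lemma 1 with $\Lambda=2\lambda$ to the following quadratics:

- the labels in $G$, with sign $+1$ and variables $\theta$;
- a second copy of these labels, with sign $-1$ and variables $\theta'$;
- the labels $b\notin G$, with sign $0$ and fields $c_{b,i}$.

Multiply $\psi$ by the square of its denominator and by the squares of all gaps with $s_a\ne s_b$. The result is a polynomial test $\Psi(x;\theta,\theta')$. For signed $a$, the polynomial $\Omega_a=s_a\langle\Psi,p_a\rangle$ is nonnegative on $\Theta$ and positive on $\Theta^\circ$. Let $d_1$ bound its degree.

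**Step 1: a polynomial substitute for the exponential.** Let $\Phi$ be the compact convex set of univariate polynomials of degree less than $N$ that are within $\epsilon$ of $\exp$ on $[-\lambda,\lambda]$. We will take $\epsilon$ small and then $N$ large, both constant. We apply $\phi\in\Phi$ to $Z$ entrywise.

Each gap in (6) is an affine function $\ell(u,\cdot)$ of one variable $u$ of its own copy and at most one variable of the other copy. Let $\Gamma_\phi(u)$ be the largest $\Gamma\in[0,1]$ such that
$$
\mathbb E\big[w(Z)\,h(\phi(Z))\,\ell(u,\phi(Z))^2\big]\ge\Gamma^2\,\mathbb E\big[w(Z)\,h(\phi(Z))\big] \tag{9}
$$
for all these $\ell$, and all polynomials $h$ of degree at most $d_1$ that are nonnegative on the box. The function $\Gamma_\phi(u)$ is upper semicontinuous in $\phi$. By Minkowski's inequality it is $O(1)$-Lipschitz in $u$.

By Carathéodory's theorem, the $w$-weighted law of $\phi(Z)$ shares its moments up to degree $d_1+2$ with a measure on boundedly many points of the box. Hence $\Gamma_\phi(u)\gtrsim\min(1,\operatorname{dist}(u,\mathcal N))$ for a set $\mathcal N$ whose size is bounded independently of $N$.

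Project $\mathcal N$ onto $[e^{-\lambda},e^\lambda]$ and take logarithms. Interpolate $\exp$ at $N$ nodes in $[-\lambda,\lambda]$ that include these points. The error at $z$ is at most $e^\lambda(2\lambda)^{N-1}/N!$ times the distance from $z$ to the nodes. So, for large $N$, the convex set
$$
\big\{\phi'\in\Phi:\ |\phi'(z)-e^z|\le\epsilon\,\Gamma_\phi(e^z)\ \text{ for all }|z|\le\lambda\big\}
$$
is nonempty for every $\phi\in\Phi$. This correspondence has a closed graph, and Kakutani's theorem gives a fixed point $\phi$. For small $\epsilon$, the Lipschitz property yields
$$
|\phi(z)-e^z|\le2\epsilon\,\Gamma_\phi(\phi(z)). \tag{10}
$$

**Step 2: the sign of the test.** Put $\theta=\phi(Z)$ and $\theta'=\phi(Z')$. Fix $(Z,A)$ with $w(Z)>0$. If $A\notin G$, then $\langle\Psi,e^{g_A}\rangle=0$ by Lemma 1(a).

If $A\in G$, write $\Gamma_j=\Gamma_\phi(\theta_{A,j})$. By (10), $e^{g_A}=p_A\prod_j(1+\eta_jx_j)$ with $|\eta_j|\lesssim\epsilon\Gamma_j$. Lemma 1(b) gives
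$$
|\langle\Psi,e^{g_A}\rangle-\Omega_A|\lesssim\epsilon\sum_{U\subset T}\Omega_A\prod_{j\in U}\Gamma_j^2\,r_{A,j}^{-2}.
$$
Both sides extend continuously from $\Theta^\circ$ to $\Theta$. Expand the right side using (6). Each term contains $\Omega_A$ divided by squared gaps at distinct sites, which is a polynomial in $\theta'$ and is nonnegative on the box.

Multiply by $w(Z')$, average over $Z'$, and apply (9) once for each of these gaps. The result is $O(\epsilon)\,\mathbb E_{Z'}[w(Z')\Omega_A]$, with a constant independent of $\phi$. For small $\epsilon$, therefore,
$$
\mathbb E\big[w(Z)w(Z')\Psi(X;\theta,\theta')\big]\ge\tfrac12\,\mathbb E\big[w(Z)w(Z')\,1\{A\in G\}\,P_{g_A}(0)\,\Omega_A\big].
$$
The same argument for the second copy gives $\mathbb E[w(Z)w(Z')\Psi(X';\theta,\theta')]\le0$. By calibration, both expectations equal $\mathbb E[w(Z)w(Z')\langle\Psi,p\rangle]$.

**Step 3: conclusion.** It follows that, whenever $A\in G$ and $w(Z)w(Z')>0$, some gap between quadratics of different signs vanishes. The polynomial $\phi$ is nonconstant and has bounded degree, so preimages of small sets are small.

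Suppose some atom $Z'$ with $w(Z')>0$ has no vanishing gap against the quadratics of sign $0$. Fixing this atom confines some $\phi(z_{a,i})$, $a\in G$, to a small set. If there is no such atom, the gaps against the quadratics of sign $0$ give the conclusion directly. ∎

**Lemma 3.** There is $L=L(K)$ such that the following holds. Let $(\mathbf g^0,A^0)$ be an atom for which all differences $g_a^0-g_b^0$, $a\ne b$, are $L$-spread. Then $p=\sum_a\pi_aP_{g_a^0}$ for a probability vector $\pi$ with $\pi_{A^0}>0$.

*Proof.* We construct small sets $\mathcal C_{K+1}\subset\dots\subset\mathcal C_1\subset[-\lambda,\lambda]$, and integers $D_j$ depending only on $K$, with the following property.

> $(H_j)$ Almost surely, for each $G\ni A$ with $|G|=j$, fewer than $D_j$ sites $i$ have $z_{b,i}\notin\mathcal C_j$ for all $b\in G$.

The statement $(H_{K+1})$ is vacuous, and we take $\mathcal C_{K+1}=\{0\}$ and $D_{K+1}=1$. Assume $(H_{j+1})$ and let $M=M(K,D_{j+1})$. For each $G$ of size $j$, each $T$ of size $M$, and each array $(c_{b,i})$ with entries in $\mathcal C_{j+1}$, put
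$$
w(Z)=\prod_{i\in T}\Big[\prod_{b\in G}\ \prod_{c\in\mathcal C_{j+1}}(z_{b,i}-c)^2\ \prod_{b\notin G}\ \prod_{c\in\mathcal C_{j+1}\setminus\{c_{b,i}\}}(z_{b,i}-c)^2\Big].
$$
By $(H_{j+1})$ for $G\cup\{A\}$, the hypothesis of Lemma 2 holds. Add all the resulting small sets to $\mathcal C_{j+1}$ to form $\mathcal C_j$, and put $D_j=M+KD_{j+1}$.

Suppose $(H_j)$ fails for $G$ at some atom. From the $D_j$ offending sites, discard those at which a label outside $G$ has its field outside $\mathcal C_{j+1}$. By $(H_{j+1})$, at least $M$ sites remain. One of the weights $w$ on these sites is positive at the atom, which contradicts the definition of $\mathcal C_j$. This proves $(H_1)$.

Now take $w(Z)=\prod_{a,i}\prod_{c\in\mathcal C_1\setminus\{z^0_{a,i}\}}(z_{a,i}-c)^2$, which is positive at the given atom. By $(H_1)$, we have $P_{g_A}\in e^{g_A^0}\mathcal P_{D_1}$ on $\{w>0\}$. For $q$ of degree at most $2$, calibration gives
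$$
\mathbb E[wq]\;p=\sum_a\mathbb E\big[wq\,1\{A=a\}P_{g_a}\big].
$$
Choose $L$ from Lemma 5 so that $\sum_ae^{g_a^0}\mathcal P_{D_1}$ is direct. Then, for each $a$,
$$
\mathbb E\big[wq\,1\{A=a\}P_{g_a}\big]=\mathbb E[wq]\;v_a,\qquad v_a=\frac{\mathbb E[w\,1\{A=a\}P_{g_a}]}{\mathbb Ew}. \tag{11}
$$
Suppose $v_a\ne0$, as is the case for $a=A^0$. Fix a site $i$ and define $c$ by $e^c=v_a(0\oplus\{i\})/v_a(0)$. By (11),
$$
\mathbb E\big[wq\,1\{A=a\}\,P_{g_a}(0)\,(e^{z_{a,i}}-e^c)\big]=0 .
$$
With $q=z_{a,i}-c$ the integrand is nonnegative, so $z_{a,i}=c$ on $\{w>0,A=a\}$. With $q=(z_{a,i}-c)^2$, equation (11) now gives $\mathbb E[wq]=0$, so $c=z^0_{a,i}$. Thus $v_a$ is a positive multiple of $P_{g_a^0}$, and $p=\sum_av_a$. ∎

**Lemma 4.** For $L$ large in terms of $K$, the following holds. Let $\mathbf g$ be $(L,\gamma)$-separated on $S$ with $\gamma>0$. Let $\hat{\mathbf g}$ be admissible, and suppose $\hat g_a^\xi=g_a^\xi$ for all $a$ and one pinning $\xi$ of $I$. If $\sum_a\pi_ae^{g_a}=\sum_a\hat\pi_ae^{\hat g_a}$ with $\pi\ge0$, then $\hat g_a=g_a$ whenever $\pi_a>0$.

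*Proof.* Take counterexamples with $L\to\infty$. Add constants to the exponents, and rescale the weights accordingly, so that $g_a=\hat g_a=h_a$ on the slice $\xi$. Lemma 5 on this slice gives $\pi=\hat\pi$.

On another slice, $g_a=h_a+\ell_a$ and $\hat g_a=h_a+\hat\ell_a$ up to constants. The linear forms $\ell_a,\hat\ell_a$ depend only on the $\sim$-class of $a$. Group together those of the $2K$ exponents whose differences are linear with bounded support. Each group contains at most one $g_a$ and at most one $\hat g_b$. By Lemma 5 the identity holds group by group.

So for each $a$ with $\pi_a>0$ there is $a'\sim a$ with $\pi_ae^{g_a}=\pi_{a'}e^{\hat g_{a'}}$ on this slice. The map $a\mapsto a'$ permutes the labels of positive weight in each class. Summing the logarithms of these identities over a class gives $\ell_a=\hat\ell_a$. Then $h_a-h_{a'}$ is constant, so $a'=a$ and $g_a=\hat g_a$ on the slice. ∎

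### A.4 Proof of Theorem 1

Take $L$ larger than in Lemmas 3 and 4. Let $N_0$ exceed by two the number of expectations in (3).

Consider the local models given by $N_0$ weighted points, together with $p$, $\gamma\in[0,1]$ and an admissible $\hat{\mathbf g}$, subject to $(L,\gamma)$-separation. These data form a compact semialgebraic set. Let $(\mathbf g,A)$ be the first point and $\mu$ its mass.

By Lemma 3, $\mu\gamma\operatorname{dist}(p,\mathbf g)$ vanishes wherever $\delta$ does. By Lemmas 3 and 4, $\mu\gamma\|\hat g_A-g_A\|$ vanishes wherever the bracket in (ii) does. All these functions are continuous and subanalytic. Łojasiewicz's inequality therefore gives (i) and (ii) at this point, with $\mu$ in place of $\kappa$ and with some constant $C_0$. After enlarging the constant, (i) and (ii) hold at every point of mass at least $\kappa/N_0$.

Now take any local model, and suppose the atoms violating (i) or (ii) have total mass above $\kappa$. By Carathéodory's theorem, some law on at most $N_0$ of its atoms preserves this mass and all the expectations in (3). This law has a violating atom of mass at least $\kappa/N_0$, a contradiction. ∎

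### A.5 Proof of Proposition 2

Consider the iteration with the correct $S$, number of components and equivalence relation. Each cell of a block $S\cup I$ defines an $(L,\gamma)$-separated local model. A monomial of degree at most $d$ in its fields is a polynomial in $Y$ whose coefficients have total modulus at most $(2\lambda n)^d$. By Proposition 1, the calibration error of the cell of a random observation has mean at most $3\eta(2\lambda n)^d$.

Put $\kappa=\varepsilon/(8n^2)$. There are at most $2n^2$ sets $I$. Apply Markov's inequality, Theorem 1 and a union bound. With probability at least $1-\varepsilon/2$, a labelled observation satisfies (i) and (ii) for every $I$, with $\delta\le3\eta(2\lambda n)^d/\kappa$.

Each label $a$ with $\alpha_a\ge\varepsilon$ thus produces such an observation with probability at least $\varepsilon/2$ per draw. With the required probability, the sample contains one such observation $x$ for each of these labels.

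Take $\mathbf h$ within $\eta$ of the true quadratics on $S$, pinned at $x$ elsewhere. By (i), the minimum in Algorithm 1 is at most $O(\eta)+C\delta^{1/C}/(\kappa\gamma)$. By (ii), the $a$-th entry of every $\hat{\mathbf g}_I$ has error at most $\eta^c\,\mathrm{poly}(n/(\varepsilon\gamma))$, for a constant $c>0$. Recovering the fields from the couplings and the differences at $x$ loses a factor $O(n)$. ∎

### A.6 Proof of Theorem 2

For an integer $C$, define the procedure $\mathrm{List}(C)$ as follows.

1. For all integers $s,d,c\le C$, every $W$ with $|W|\le C$ and every pinning $\xi$ of $W$, run Algorithm 1 on $P(\cdot\mid x_W=\xi)$, with $\eta=m^{-c}$ and width bound $2\lambda$. Each pinning has probability at least $(1+e^\lambda)^{-|W|}$ under every component, so rejection sampling is efficient.
2. For each $W$, choose in all possible ways one output for the zero pinning, and one for each pinning with a single $1$. The first supplies the coefficients outside $W$. The differences of fields supply the couplings between $W$ and its complement.
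3. Take the coefficients inside $W$ from a grid of mesh $m^{-C}$. Scale each resulting quadratic down to width $\lambda$ if necessary.

For fixed $C$ this takes time $\mathrm{poly}(m)$. Suppose that for every $\nu$, $\mathrm{List}(\nu)$ violates the theorem on some instance with parameter $m=m_\nu$. Take $W$ from Lemma 7 and fix a pinning $\xi$ of it.

Declare $a\sim b$ when the couplings of $f_a^\xi$ and $f_b^\xi$ differ negligibly. Give each class the couplings of one of its members, and merge the components whose fields also differ negligibly. The new mixture has width at most $2\lambda$. It is $(L,\gamma)$-separated on a bounded set, with $\gamma$ noticeable. Its parameters and its law differ negligibly from those of $P(\cdot\mid x_W=\xi)$.

Pinning changes the weights by bounded factors. Apply Proposition 2 to the new mixture with $\varepsilon=m^{-c'}$, for a large constant $c'$. This requires only bounded $s$, $d$ and $c$, and hence $m^{O(1)}$ samples. Running it on the true conditional law therefore changes its success probability negligibly.

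For large $\nu$ these runs are part of $\mathrm{List}(\nu)$. Steps 2 and 3 then produce every $f_a$ with $\alpha_a\ge1/m$ to within $1/m$, with probability at least $1-1/m$. This is a contradiction, so some $\mathrm{List}(C)$ proves the theorem. ∎

## B Results for pseudo-likelihood: Section 3

*Proof of Theorem 3.* Suppose that for each $\nu$ there is a counterexample with $C=\nu$. Then the left side of (5) is negligible for every bounded $U$. Apply Lemma 7 to the quadratics of $P$ and $F$ together. Let $H=\{x:x_W=0\}$.

Group the quadratics whose restrictions to $H$ differ negligibly. Let $P_G$ and $F_G$ be the contributions of a group $G$ to $P$ and $F$, and let $f_G$ be one of its members. Choose a bounded set $S$, disjoint from $W$, that contains many of the coefficients provided by Lemma 7 for each pair of groups.

For $x\in H$, consider the matrix with one column $(e^{f_G(x\oplus U)-f_G(x)})_{U\subset S}$ for each group. We claim that its least singular value is noticeable, uniformly in $x$. This is clear for a single group. Otherwise take $L$ from Lemma 5 with $D=0$. For a tuple in $\mathcal Q_\lambda(S)$, consider the minimum of $\|(g_G-g_{G'})^\xi\|$ over distinct groups and pinnings $\xi$ of at most $L$ sites. By Lemma 5, this minimum vanishes wherever the least singular value does. For our tuples it is noticeable, so the claim follows from Łojasiewicz's inequality.

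For $x\in H$ and $U\subset S$, up to a negligible error,
$$
\frac{P(x\oplus U)}{P(x)}-\frac{F(x\oplus U)}{F(x)}=\sum_G\Big(\frac{P_G(x)}{P(x)}-\frac{F_G(x)}{F(x)}\Big)e^{f_G(x\oplus U)-f_G(x)} .
$$
The ratios $F(x\oplus U)/F(x)$ are bounded, so by (5) the left side has negligible mean modulus. By the claim, $\sum_{x\in H}|P_G(x)-\rho(x)F_G(x)|$ is negligible for each $G$.

Fix a component $b$ of $F$, in the group $G$. On $H$ we have $P_G=\rho_bF_G$ up to a negligible relative error, for some constant $\rho_b\ge0$. Hence $\sum_{x\in H}|\rho_b-\rho(x)|F_b(x)$ is negligible.

For general $x$, let $x^0\in H$ be obtained by setting $x_W$ to zero. Then
$$
|\rho_b-\rho(x)|F_b(x)\le e^{\lambda|W|}\,|\rho_b-\rho(x^0)|\,F_b(x^0)+\Big|\frac{\rho(x^0)}{\rho(x)}-1\Big|\,P(x).
$$
The sum of the right side over $x$ is negligible. Thus $\rho F_b$, which has mass $\hat\alpha_b$, is negligibly close in $\ell_1$ to a multiple of $P_{\hat f_b}$, and hence to $\hat\alpha_bP_{\hat f_b}$. Since $\sum_b\rho F_b=P$, the conclusion of the theorem holds for large $\nu$, a contradiction. ∎

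## C Proof of the result in Section 4

*Proof of Theorem 4.* Let $C$ be the constant of Theorem 3, and use it in (4). Put $m=\lceil4n/\varepsilon\rceil$ and $\zeta=c\,m^{-3C}$, for a small constant $c$. Run Theorem 2 with parameter $\lceil n^2/\zeta\rceil$. Let the offsets $c_b$ range over a grid of mesh $\zeta$ in $[-R,R]$, where $R=n(\lambda+1)+\log(1/\zeta)$. There are $\mathrm{poly}(m)$ candidates.

With high probability, some candidate $F^*$ is pointwise within a factor $e^{O(\zeta)}$ of $\sum_{a:\,\alpha_a\ge\zeta}\alpha_aP_{f_a}$. For $|U|\le C$, the ratio $P(x\oplus U)/P(x)$ is a posterior average of numbers in $[e^{-\lambda C},e^{\lambda C}]$. The omitted components have mean posterior mass at most $K\zeta$. Therefore $\mathcal L(F^*)-\mathcal L(P)=O(\zeta)$.

The loss is bounded. By Hoeffding's inequality and a union bound, the empirical minimizer $F$ on $\mathrm{poly}(m)$ fresh observations also has excess loss $O(\zeta)$.

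The term of the excess loss indexed by $U$ is the mean Kullback–Leibler divergence between the conditional laws of $P$ and $F$ on the pairs $\{x,x\oplus U\}$. These terms are nonnegative and number at most $m^C$. The conditional probabilities are bounded away from $0$ and $1$. By Pinsker's inequality, the left side of (5) is $O(\sqrt{\zeta m^C})$, which is at most $m^{-C}$ for small $c$.

Theorem 3 now applies. Estimating each $\hat\alpha_b$ within $\varepsilon/(2K)$, from one common fresh sample, completes the proof. ∎

## D Auxiliary lemmas

We use Łojasiewicz's inequality in the following form (Bierstone and Milman, 1988, Theorem 6.4). Let $u,v$ be continuous subanalytic functions on a compact subanalytic set. If $v$ vanishes wherever $u$ does, then $|v|\le C|u|^{1/C}$ for some $C$.

For $\sigma\in[0,\infty)^S$, let
$$
\mathcal A_\sigma=\mathbb R[t_i:i\in S]\big/(t_i^2-\sigma_it_i).
$$
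Its elements are multilinear polynomials, with the Euclidean norm on coefficients. Products and exponentials depend continuously on $\sigma$. For positive $\sigma$, the substitution $t_i=\sigma_ix_i$ identifies $\mathcal A_\sigma$ with the functions on $\{0,1\}^S$.

Define $\partial_i$ by $h=h|_{t_i=0}+t_i\,\partial_ih$, and put $\partial_T=\prod_{i\in T}\partial_i$. The space $\mathcal P_D$ of elements of degree at most $D$ is the common kernel of the $\partial_T$ with $|T|=D+1$. If $t^T$ is a top-degree monomial of $h\ne0$, then $\partial_Th$ is a nonzero constant.

A pinning substitutes $t_i\in\{0,\sigma_i\}$ at some sites. A quadratic is *$L$-spread* if no pinning of at most $L$ sites makes it constant. Its *matching number* is the largest number of disjoint nonzero couplings. We ignore constant terms in exponents. With $E_s(\ell)=(e^{s\ell}-1)/s$ and $E_0(\ell)=\ell$, we have $e^{t_i\ell}=1+t_iE_{\sigma_i}(\ell)$.

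A *term* is an element $e^gh$ with $g$ quadratic, and its degree is that of $h$. Define
$$
R_{g,T}\,H=e^{g|_{t_T=0}}\,\partial_T(e^{-g}H).
$$
This operator kills $e^g\mathcal P_{|T|-1}$. Note that $\partial_i$ is a divided difference if $\sigma_i>0$, and obeys the product rule at $t_i=0$ if $\sigma_i=0$. Hence $R_{g,T}$ maps a term $e^{g'}h$ to a sum of at most $2^{|T|}$ terms, with the following properties.

- Each new exponent is $g|_{t_T=0}$ plus a pinning of $g'-g$. It has the couplings of $g'$ outside $T$.
- The degree grows by at most $|T|$. It does not grow if $\sigma>0$.
- If $g'-g$ is linear, there is only one new term, and the degree does not grow.

**Lemma 5.** For all $J$ and $D$ there is $L$ such that, for every $\sigma$, the sum $\sum_{a\le J}e^{g_a}\mathcal P_D$ is direct whenever all differences $g_a-g_b$, $a\ne b$, are $L$-spread.

*Proof.* Take counterexamples with $L\to\infty$. All sums below have boundedly many terms, of bounded degree. Call a sum *linear* if all its exponents are linear.

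*(i) The constant $1$ is not a linear sum whose exponents all have unbounded support.* If $T$ lies in the support of a linear form $\ell$, then $R_{\ell,T}1=\prod_{i\in T}E_{\sigma_i}(-\ell[i])$ is a nonzero constant. We can thus kill the terms one at a time and keep a nonzero constant on the other side.

*(ii) If $g$ has unbounded matching number, then $e^g$ is not a linear sum.* Suppose it is. Killing the terms in turn gives a bounded $r$ with the following property. For every $T$ of size $r$, the element $e^g$ is killed by a product, over $i\in T$, of operators $H\mapsto c_i\,\partial_iH+c_i'H|_{t_i=0}$ with $c_i\ne0$.

Let $\ell_i=\sum_{j\notin T}g[ij]\,t_j$, and let $g_T$, $g_{T^c}$ be the parts of $g$ inside $T$ and its complement. Then
$$
e^g=e^{g_T}e^{g_{T^c}}\prod_{i\in T}\big(1+t_iE_{\sigma_i}(\ell_i)\big).
$$
Since $t^Te^{g_T}$ is a nonzero multiple of $t^T$, applying the operator gives
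$$
\prod_{i\in T}E_{\sigma_i}(\ell_i)\in\operatorname{span}\Big\{\prod_{i\in U}E_{\sigma_i}(\ell_i):U\subsetneq T\Big\}. \tag{12}
$$
By Ramsey's theorem, there is an unbounded matching $(i_l,j_l)$ of nonzero couplings on which the sign of $g[i_lj_{l'}]$ depends only on whether $l<l'$, $l=l'$ or $l>l'$. We may also assume that the $\sigma_{i_l}$ are all zero or all positive.

If both off-diagonal signs are zero, take $T=\{i_1,\dots,i_r\}$. In (12), set to zero all variables other than $t_{j_1},\dots,t_{j_r}$. The products become nonzero multiples of distinct monomials, a contradiction.

Otherwise take $T$ to be the first or the last $r$ of the $i_l$. Then all $g[ij]$, $i\in T$, have one nonzero sign on an unbounded set of sites $j$. Set the other variables to zero. If $\sigma=0$ on $T$, the left side of (12) has degree exactly $r$ and the other products have smaller degree. If $\sigma>0$ on $T$, expand (12) and divide by $\exp(\sum_{i\in T}\sigma_i\ell_i)$; this contradicts (i).

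*(iii) Conclusion.* Suppose $\sum_ae^{g_a}h_a=0$ with $h_1\ne0$. Multiply by $e^{-g_1}$ and apply $\partial_T$ for a top-degree monomial of $h_1$. This expresses $1$ as a sum whose exponents are unboundedly spread.

Set to zero a bounded set of variables that covers the couplings of each exponent of bounded matching number. These exponents become linear with unbounded support, and we remove their terms as in (i). We are left with a nonzero linear sum $H$ that equals a sum whose exponents have unbounded matching number.

Group the terms of the latter sum by their couplings, and take a term $e^gh$ in the first group. Some $T$ of size $\deg h+1$ has $R_{g,T}H\ne0$. Otherwise $e^{-g}H$ would be a nonzero element of bounded degree. Differentiating along one of its top-degree monomials would then express the exponential of a restriction of $g$ as a linear sum, contrary to (ii).

Applying $R_{g,T}$ keeps $H$ a nonzero linear sum. It shrinks the first group and does not increase the number of groups. After boundedly many steps no group remains, a contradiction. ∎

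**Lemma 6.** For all $J$, $D$ and $k$ there is $D'$ such that the following holds. Fix $W\subset S$ with $|W|\le k$. Let $0<\sigma^\nu\to\sigma$ and $g_a^\nu\to g_a$, where each $g_a$ is constant under every pinning of $W$. If $h^\nu\in\sum_{a\le J}e^{g_a^\nu}\mathcal P_D\subset\mathcal A_{\sigma^\nu}$ converges to $h$, then $h\in\mathcal P_{D'}$.

*Proof.* For $U\subset W$, the coefficient of $t^U$ in $h^\nu$ is a linear combination of pinnings of $h^\nu$. It is therefore a sum of at most $J2^k$ terms of degree at most $D$ whose exponents tend to zero. So it suffices to treat the case $W=\emptyset$ and $g_a=0$.

Kill the terms group by group, as in step (iii) above, with operators $R_{g,T}$ on fresh sets $T$ of $D+1$ sites. All exponents that arise tend to zero, so each operator tends to $\partial_T$. The total number of sites used depends only on $D$ and the number of terms, and the sites can be prescribed arbitrarily. Hence $\partial_Th=0$ for all $T$ of this size. ∎

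For the last lemma, consider a sequence with parameters $m=m_\nu\ge2n_\nu$. A quantity is *negligible* if, for every $c$, it is eventually at most $m^{-c}$ in modulus. It is *noticeable* if, for some $c$, it is eventually at least $m^{-c}$ in modulus. By diagonalization, each of countably many quantities may be assumed to be one or the other.

**Lemma 7.** Let $f_1,\dots,f_J\in\mathcal Q_\lambda([n])$ depend on $\nu$, with $J$ fixed. Along a subsequence there is a bounded set $W$ such that, for every pinning $\xi$ of $W$, each difference $f_a^\xi-f_b^\xi$ is of one of three types:

1. all its coefficients are negligible;
2. its couplings are negligible, and for every $L$ it has $L$ noticeable fields;
3. for every $L$ it has $L$ disjoint noticeable couplings.

*Proof.* For each difference $f_a-f_b$, let $\mu_L$ be the largest $\mu$ for which it has $L$ disjoint couplings of modulus at least $\mu$, with $\mu_L=0$ if there are none. If every $\mu_L$ is noticeable, the difference is of type 3 for any bounded $W$.

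Otherwise some $\mu_L$ is negligible. A maximal matching among the couplings of modulus above $\mu_L$ has fewer than $L$ edges. Put its endpoints in a set $W_0$. Outside $W_0$, all couplings of this difference are negligible.

For each such difference and each pinning of $W_0$, order the fields by modulus. If the $L$-th largest is negligible for some $L$, add the sites of the $L-1$ largest to $W_0$. Call the resulting set $W$. Pinning the added sites changes the remaining fields of these differences negligibly, so each is of type 1 or type 2. ∎
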